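# Going the Other Way: The Cost of Changing Sides in Unique Hard Attention

Claude

*Autonomous unpublished manuscript*

> *"…we were all going direct the other way."* (Charles Dickens)

## Abstract

Under future masking, rightmost-hard attention is strictly more expressive than leftmost-hard attention, and two rightmost operations can replace a leftmost one. That replacement assumes that the score ignores the query. We show that no constant-size replacement exists for query-dependent scores. Without positional encodings, no fixed number of rightmost layers and heads simulates every leftmost head, at any width or precision. With arbitrary positional encodings and finite precision, we determine the cost up to lower-order terms. For $H$ heads and $R$ score levels, it is $(1+o(1))\log_{HR+1}\log T$ layers on a context of length $T$. The cost is the same in the opposite direction. Consequently, with a bounded number of layers and heads, $\Theta(\log\log T)$ bits of score precision are necessary and sufficient to change sides. The standard construction uses $\log T$ bits.

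## 1 Introduction

Unique hard attention (UHA) selects one position of maximal score and breaks ties to the left (◀) or to the right (▶). Yang et al. (2024a) show that future-masked ▶ transformers recognize exactly the star-free languages. Jerad et al. (2025) show that ◀ transformers recognize a strict subclass. They also simulate a ◀ operation in two ▶ steps: mark the positions that have an earlier match, then attend to the only unmarked match. This suggests that ▶ can replace ◀ at little cost.

The two-step simulation, however, is for scores that depend on the key alone. General scores are first put into this form by a case distinction over queries, which can enlarge the program exponentially (Yang et al., 2024a, §3.3). The other known way to change sides adds a small multiple of the position to every score (Hao et al., 2022; Strobl et al., 2024). It needs both positional encodings and $\log T$ bits of precision.

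We ask how far these simulations can be improved. We prove that a constant-size simulation is impossible if *either* of those two resources is missing. In the finite-precision case we give matching upper and lower bounds on the depth. To our knowledge, these are the first superconstant lower bounds for simulating ◀ by ▶. App. A discusses related work and the origins of our techniques.

## 2 Transformer Idealization

We use a multi-head version of the normal form of Hao et al. (2022) and Jerad et al. (2025). Logarithms are to base 2 unless marked otherwise.

**Unique hard attention.** A transformer has $L\ge1$ layers of $H\ge 1$ heads. Each head of layer $\ell$ has an arbitrary scoring function $\mathrm{score}(x,y)\ge0$. At position $t$, it considers the positions $t'<t$ with $\mathrm{score}(x_t^{(\ell-1)},x_{t'}^{(\ell-1)})>0$. It returns the representation of the leftmost (◀) or rightmost (▶) one of maximal score, or $\bot$ if there is none. If the heads return $y_1,\dots,y_H$, then
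$$x_t^{(\ell)}=(x_t^{(\ell-1)},y_1,\dots,y_H).$$
Acceptance is an arbitrary function of the final representation at the last position. In a **▶ transformer** all heads are ▶, and ◀ transformers are defined likewise.

**Unrestricted width.** A representation retains everything its position has read. Our lower bounds therefore cover all widths, value maps, feedforward networks and normalizations.

**Positional encodings.** Without positional encodings, $x_t^{(0)}$ is the symbol $w_t$. With them, $x_t^{(0)}=(w_t,t)$, and the transformer may depend on the input length. This covers all absolute and relative schemes.

**Precision.** A transformer has **$R$ score levels** if all scores lie in $\{0,\dots,R\}$, where $R\ge1$. The Boolean score predicates of B-RASP have $R=1$, and $p$-bit scores have $R\le2^p$. Throughout, we write
$$W=HR+1.$$

| Positional encodings | Scores | ▶ layers needed for one ◀ head | Note |
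|---|---|---|---|
| yes | real | $1$ | Hao et al. (2022); Strobl et al. (2024) |
| no | real | unbounded as $d\to\infty$ | Thm. 3 |
| yes | $R$ levels | $(1+o(1))\log_W\log T$ | Thms. 5 and 6 |
| no | $R$ levels | at least $(\frac13-o(1))\log_W d$ | Cor. 7 |

*Table 1: Worst-case cost of simulating one head at the last position, for fixed $H$ and $R$. Symbols have $d$ bits and the context has length $T$. The third row assumes $d\ge\log^3T$.*

## 3 A Far, Far Deeper Thing

We first describe the hard example and the ideas behind the results.

### 3.1 Separation

Take the alphabet $\{0,1\}^d$, and call the last coordinate of a symbol its **color**. In a string $w_1\cdots w_Tq$, we call $w_1,\dots,w_T$ the **keys** and $q$ the **query**. The string belongs to $\mathrm{First}_d$ if some key satisfies $\langle w_t,q\rangle=0$ and the leftmost such key has color 1. The language $\mathrm{Last}_d$ uses the rightmost such key. One ◀ head with a Boolean score recognizes $\mathrm{First}_d$.

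The two-step simulation fails here because a key does not know the query, so it cannot mark itself as the first match. Real scores would help if the keys could compute increasing labels for themselves. We show that this and every other approach fails.

**Theorem 1 (Informal).** *Without positional encodings, no ▶ transformer with a bounded number of layers and heads recognizes $\mathrm{First}_d$ for large $d$.*

### 3.2 Characterization

Positional encodings permit a new construction. Cut the context into about $\log T$ blocks whose lengths halve toward the query, and let each block store a *reversed* copy of the previous one. The query finds the first block containing a match by $W$-ary search. The rightmost match in the reversed copy is then the leftmost match in that block.

This search is unavoidable. Few positions lie near the end of the context, so they are insensitive to most symbols of a much longer earlier block. We use this to plant almost $\log T$ candidate matches such that no key's representation depends on two of them. The query must then search among the candidates unaided.

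**Theorem 2 (Informal).** *With positional encodings and finite precision, changing sides takes $(1+o(1))\log_W\log T$ layers, in either direction.*

### 3.3 Implications

Once layers and heads are both counted, neither side subsumes the other. A lower bound for ▶ transformers with few heads therefore need not apply to ◀ transformers, although ◀ recognizes fewer languages. With positional encodings, the two costs of simulation agree to first order.

## 4 Changing Sides Without Positional Encodings

The first result allows arbitrary real scores. For $H=1$, this is the architecture of Jerad et al.'s normal form. Both statements in this section are proved in App. C.

**Theorem 3.** *For all $L$ and $H$ there is a $d_0$ such that, for $d\ge d_0$, no ▶ transformer with $L$ layers, $H$ heads and no positional encodings recognizes $\mathrm{First}_d$.*

Layers can nevertheless be traded for heads.

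**Proposition 4.** *A ◀ head whose inputs take $K$ possible values can be simulated at all positions by $\lceil\log_{H+1}K\rceil+1$ layers of $H$ ▶ heads. No positional encodings or additional score levels are needed.*

Taking $H=K-1$ recovers a two-layer simulation. Thm. 3 says that the dependence on $K$ cannot be removed.

## 5 Changing Sides at Finite Precision

We now allow positional encodings and bound the number of score levels. The lower bound is proved in App. D and the upper bound in App. E.

**Theorem 5.** *There are absolute constants $\gamma>0$ and $T_0$ with the following property. Let $T\ge T_0$ and $d\ge\log^3T$. Suppose a ▶ transformer with positional encodings, $L$ layers, $H$ heads and $R$ score levels decides $\mathrm{First}_d$ on all strings of length $T+1$. Then*
$$W^{L+1}\ \ge\ \gamma\,\frac{\log T}{(\log\log T)^2}.$$
*The same holds for ◀ transformers and $\mathrm{Last}_d$.*

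**Theorem 6.** *Consider a head of either side with $R$ score levels. With positional encodings, layers of $H$ heads of the other side with $R$ score levels can compute its output*

1. *at position $T+1$, in $\lceil\log_W(1+\log T)\rceil+4$ layers;*
2. *at all positions up to $T$, in $2\lceil\log_{H+1}(3+2\log T)\rceil+3$ layers.*

**Corollary 7.**

1. *Fix $H$ and $R$, and let $d\ge\log^3T$. With positional encodings, the least depth of a ▶ transformer for $\mathrm{First}_d$ at length $T+1$ is $(1+o(1))\log_W\log T$.*
2. *If $H$ and $R$ may instead grow with $T$, bounded depth is possible if and only if $W\ge(\log T)^{\Omega(1)}$.*
3. *A ▶ transformer recognizing $\mathrm{First}_d$ at all lengths has $W^{L+1}=\Omega(d^{1/3}/\log^2d)$.*

*The same statements hold for ◀ transformers and $\mathrm{Last}_d$.*

*Proof.* Parts 1 and 2 combine Thm. 5 with Thm. 6(1). For part 3, take $T=2^{\lfloor d^{1/3}\rfloor}$ in Thm. 5. ∎

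## 6 Discussion and Conclusion

The inclusion of ◀ in ▶ holds for language classes, but it cannot be realized by replacing each head with a bounded number of heads.

**Precision.** For a bounded number of heads, Cor. 7(2) puts the threshold for bounded depth at $\Theta(\log\log T)$ bits per score. This is exponentially less than the position-based perturbation uses.

**Recency biases.** Jerad et al. (2025) suggest that biases toward recent tokens help by approximating ▶. A strictly monotone bias takes $T$ values. Our results show that, at the last position and with constantly many extra layers, $(\log T)^{\varepsilon}$ score levels suffice for exact ▶ behavior, for any fixed $\varepsilon>0$. A constant number of levels does not suffice.

## Limitations

Our bounds match only when positional encodings are available. Without them, the depth needed for $\mathrm{First}_d$ at fixed $H$ and $R$ lies between $\Omega(\log d)$ and $O(d)$, and we leave this gap open. Thm. 3 uses Ramsey's theorem and gives an enormous $d_0$. By Prop. 4, any unbounded cost for a single head requires a growing set of input values. Our constructions bound layers, heads and score levels, but not the size of the position-wise networks. We do not study learning.

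## A Related Work

**Tiebreaking.** The closest works are Jerad et al. (2025) and Yang et al. (2024a), discussed in §1. The latter also prove a depth hierarchy with an unrestricted number of heads. Li and Cotterell (2025) show that fixed-precision soft attention recognizes the class that Jerad et al. obtain for ◀. Our results are consistent with all these characterizations.

**Costs of simulation.** Yang et al. (2024b) simulate hard attention by soft attention. Bergsträßer et al. (2025) compare the size of UHA transformers with that of formulas and automata. Chakrabarti et al. (2026) study precision trade-offs. Our question resembles the comparison of write-conflict rules for parallel machines (Fich et al., 1988).

**Techniques.** Using Ramsey's theorem to make an algorithm order-invariant goes back at least to Yao (1981). Fixing inputs to capture an attention head is due to Hahn (2020). The circuit in Lem. 11 follows Hao et al. (2022). Lem. 10 is the standard existence proof for the superimposed codes of Kautz and Singleton (1964).

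## B Background

We write $[n]=\{1,\dots,n\}$ and use four standard facts.

**Ramsey's theorem.** For all $k,n,\chi$ there is a $K$ such that every $\chi$-coloring of the $k$-subsets of $[K]$ is constant on the $k$-subsets of some $n$-element set.

**Games** (Libkin, 2004, Ch. 3). Write $X\equiv_rX'$ if two structures, possibly with distinguished points, satisfy the same first-order sentences of quantifier rank at most $r$. This holds exactly when Duplicator wins the $r$-round Ehrenfeucht–Fraïssé game. Over a finite signature of relations and constants, $\equiv_r$ has finitely many classes. Any two finite linear orders of size at least $2^r$ are $\equiv_r$-equivalent.

**Finite monoids** (Pin, 1986). The minimal ideal of a finite monoid $M$ contains an idempotent $e$, and $eMe$ is a group. Suppose $M$ is aperiodic, meaning that $x^k=x^{k+1}$ for all $x$ and large $k$. Then this group is trivial, so $exe=e$ for all $x\in M$.

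**Average sensitivity** (Boppana, 1997). The average sensitivity of a function $f$ on $\{0,1\}^T$ is the expected number of coordinates whose flip changes $f(z)$, for uniform $z$. A Boolean function computed by an unbounded fan-in AND/OR/NOT circuit of size $N\ge4$ and depth $\Delta$ has average sensitivity at most $(\log N)^{O(\Delta)}$. The implied constant is absolute.

## C Proofs Without Positional Encodings

Fix $L$ and $H$, and put $c=(H+1)^L$ and $r=cL$. A representation is a nested tuple that mentions at most $c$ symbols. The first of these is the symbol at its own position.

Our keys are the symbols $(\mathbf e_i,b)$, where $\mathbf e_i\in\{0,1\}^{d-1}$ is a unit vector. We call $i$ the **value** of the key, and $b$ is its color.

A **biorder** is a finite set of points with a color predicate and two linear orders: $<$ for position and $\prec$ for value. A set $A\subseteq[d-1]$ of size $n$ turns an $n$-point biorder $X$ into a string $w(X)$. Assign the values in $A$ to the points in $\prec$-order, then list the points in $<$-order. Distinct points carry distinct symbols, so we may speak of the points that a representation mentions.

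### C.1 Representations Are Definable

**Lemma 8.** *Let $d$ be large enough in terms of $L$, $H$ and $n$. For every ▶ transformer over $\{0,1\}^d$ with $L$ layers, $H$ heads and no positional encodings, there is an $n$-element set $A$ with the following property.*

*Let $X$ and $X'$ be $n$-point biorders that differ only in $<$. Let $x$ be the representation of a point $p$ in $w(X)$ at some layer, and let $\bar p$ list the points mentioned in $x$. If $(X,\bar p)\equiv_r(X',\bar p)$, then $p$ also has representation $x$ in $w(X')$.*

*Proof.* A **shape** is a representation in which every occurrence of a value has been replaced by a separate variable. The number of shapes depends only on $L$ and $H$.

For each head, consider the statements
$$\mathrm{score}(x,y)>0,\qquad \mathrm{score}(x,y)\le\mathrm{score}(x,y').\tag{1}$$
Label each $3c$-subset of $[d-1]$ by the truth values of (1), over all heads, all shapes of $x,y,y'$, and all ways of filling the variables with elements of the subset, specified by rank. The number of labels depends only on $L$ and $H$. By Ramsey's theorem, the label is constant on the $3c$-subsets of some set of size $n+3c$. Let $A$ consist of its $n$ smallest elements.

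Any subset of $A$ of size at most $3c$ is an initial segment of one of these $3c$-subsets. Hence, for values in $A$, the truth of (1) depends only on the shapes and on the order pattern of the values. For given shapes, it is a quantifier-free formula in $\prec$ and $=$.

For each layer-$\ell$ shape $\tau$, we construct a formula $\varphi_\tau(\bar p)$ saying that the first point of $\bar p$ has representation $\tau(\bar p)$. At layer 0, it tests the color. For $\tau=(\tau_0,\tau_1,\dots,\tau_H)$, it asserts $\varphi_{\tau_0}(\bar p_0)$ and, for each head $h$, the following.

- If $\tau_h=\bot$, no layer-$(\ell-1)$ representation of an earlier point has positive score.
- Otherwise, $\varphi_{\tau_h}(\bar p_h)$ holds, and this representation belongs to an earlier point and has positive score. Moreover, no layer-$(\ell-1)$ representation of an earlier point has a higher score, or has the same score and lies further right.

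Here "earlier" is relative to the first point of $\bar p_0$. Ranging over representations takes a conjunction over shapes and at most $c$ nested quantifiers. So $\varphi_\tau$ has rank at most $c\ell\le r$, and it is correct in every $n$-point biorder. Apply it to the shape of $x$. ∎

### C.2 An Absorbing Context

A **context** is a biorder with a distinguished uncolored point, its hole. The biorder $C[X]$ replaces the hole of $C$ by $X$. In both orders, the points of $X$ compare with the remaining points of $C$ as the hole did. If $X$ is a context, so is $C[X]$.

Duplicator can play on the two parts separately. Thus the $\equiv_r$-class of $C[X]$ is determined by the classes of $C$ and $X$. This remains true with further distinguished points in either part, and we call it **composition**.

**Lemma 9.** *There is a context $E$ such that $E[B[E]]\equiv_rE$ for every context $B$.*

*Proof.* By composition, the classes of contexts form a finite monoid. By App. B, it suffices to show that this monoid is aperiodic.

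The $k$-th power $C^k$ consists of a hole and $k$ nested copies of the other points of $C$. Two points in different copies compare as the outer point compares with the hole of $C$. A winning strategy on the linear orders $[k]$ and $[k+1]$ therefore gives one on $C^k$ and $C^{k+1}$. Duplicator answers a point by the same point of the corresponding copy, and the hole by the hole. Hence $C^k\equiv_rC^{k+1}$ for $k\ge2^r$. ∎

### C.3 Proof of Theorem 3

**A family of strings.** Take a complete binary tree of depth $D=8c+1$, in which the children of $v$ are $v0$ and $v1$. Give each node $v$ its own copy $E_v$ of $E$. Let $\sigma$ assign a bit $\sigma_v$ to each internal node, and define biorders $X_v$ from the leaves upward.

- For a leaf $v$, let $X_v=E_v[a_v]$. Here $a_v$ is a single point whose color is the last bit of $v$.
- For an internal node $v$, let $X_v=E_v[Y_v]$. Here $Y_v$ is the disjoint union of $X_{v0}$ and $X_{v1}$. In value order, $X_{v0}$ comes first. In position order, $X_{v\sigma_v}$ comes first.

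Let $X^\sigma$ be the biorder at the root. These biorders differ only in $<$, and their size $n$ depends only on $L$ and $H$. Given a transformer with $d$ large, choose $A$ by Lem. 8.

Let the query $q$ be 0 in the color coordinate and in the coordinates given by the values of the points $a_v$, and 1 elsewhere. The keys orthogonal to $q$ are exactly the $a_v$. The leftmost of them is at the end of the **path of $\sigma$**, which starts at the root and always moves from $v$ to $v\sigma_v$.

**Choosing a swap.** For $0\le j<D$, let $v$ be the node at depth $j$ on the path of $\sigma$. Define the **zone**
$$Z(\sigma,j)=E_v\cup E_{v\sigma_v}\cup X_{v(1-\sigma_v)},$$
as a set of points. For fixed $\sigma$, each point lies in at most two zones. Let $P(\sigma)$ be the set of points mentioned in the final representation of $q$ on $w(X^\sigma)q$. Then $|P(\sigma)|\le c$.

Choose $\sigma$ and $j$ uniformly, and obtain $\sigma'$ by flipping $\sigma_v$. The map $(\sigma,j)\mapsto(\sigma',j)$ is an involution, so $(\sigma',j)$ is also uniform. Each of the conditions
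$$P(\sigma)\cap Z(\sigma,j)=\emptyset,\qquad P(\sigma')\cap Z(\sigma',j)=\emptyset\tag{2}$$
thus fails with probability at most $2c/D<1/4$.

The paths of $\sigma$ and $\sigma'$ end in different colors with probability at least $1/2$. If $j=D-1$, they always do. Otherwise, the two colors are the bits at two distinct nodes of depth $D-1$, and these nodes are determined by the bits at smaller depths.

So we can fix $\sigma$ and $j$ such that (2) holds and exactly one of $w=w(X^\sigma)q$ and $w'=w(X^{\sigma'})q$ belongs to $\mathrm{First}_d$.

**The swap is invisible.** We can write
$$X^\sigma=C[G[X^\circ]],\qquad X^{\sigma'}=C[G'[X^\circ]],$$
where $G$ and $G'$ are contexts on the points of $Z(\sigma,j)$. Both have the form $E[B[E]]$, with $B$ consisting of $X_{v(1-\sigma_v)}$ and a hole. By Lem. 9, $G\equiv_rG'$.

By composition and Lem. 8, a key representation in $w$ that mentions no point of $Z(\sigma,j)$ also occurs in $w'$, at the same point. The symmetric statement holds for $w'$ and $Z(\sigma',j)$.

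We show by induction on the layer that $q$ has the same representation in both strings. This is clear at layer 0. Suppose it holds at layer $\ell-1$, and let a head of layer $\ell$ return $y$ to $q$ in $w$ and $y'$ in $w'$.

By (2), if $y\ne\bot$ then $y$ also occurs in $w'$, and if $y'\ne\bot$ then $y'$ also occurs in $w$. So either both are $\bot$, or both are representations of equal score. In the second case, let $p$ and $p'$ be their points. Rightmost tiebreaking gives $p'\le p$ in $w$ and $p\le p'$ in $w'$.

If $p\ne p'$, the swap reverses their order. One of them then lies in $X_{v0}$ and the other in $X_{v1}$. Since $p$ is the later one in $w$, it lies in $X_{v(1-\sigma_v)}\subseteq Z(\sigma,j)$, contradicting (2). Hence $p=p'$ and $y=y'$.

The transformer therefore treats $w$ and $w'$ alike and errs on one of them. ∎

### C.4 Proof of Proposition 4

Let $x_t$ be the input at position $t$, and put $A_t=\{x_1,\dots,x_t\}$. Place the $K$ possible inputs at leaves of an $(H+1)$-ary tree of depth $\lceil\log_{H+1}K\rceil$. Call the leaves below a node of height $\ell$ an **$\ell$-group**.

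We maintain that, after $\ell$ layers, position $t$ knows the intersection of $A_t$ with the $\ell$-group of $x_t$. This holds for $\ell=0$. For each of the $H$ sibling groups $G$, one head finds the rightmost $t'<t$ with $x_{t'}\in G$. That position knows $A_{t'}\cap G$, which equals $A_t\cap G$. If there is no such position, the intersection is empty. Thus every position eventually knows $A_t$.

In one more layer, a key $t'$ keeps its original score if $x_{t'}$ strictly outscores every other element of $A_{t'}$ for the current query. Otherwise it gets score 0. The leftmost maximizer keeps its score, and every maximizer that keeps its score has the same input as the leftmost one. ∎

## D Proof of the Finite-Precision Lower Bound

### D.1 Two Lemmas

**Lemma 10.** *Let $K>m\ge1$ and $d'\ge3(m+1)^2\ln K$. There are $g_1,\dots,g_K\in\{0,1\}^{d'}$ such that, for every $m$-element set $S\subseteq[K]$, some $q_S\in\{0,1\}^{d'}$ is orthogonal to exactly the $g_i$ with $i\in S$.*

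*Proof.* Set each coordinate of each $g_i$ to 1 independently with probability $1/(m+1)$. Let $q_S$ indicate the coordinates where all $g_j$ with $j\in S$ vanish. For $i\notin S$, a given coordinate is 1 in both $g_i$ and $q_S$ with probability at least $1/(e(m+1))$. The probability that some pair $(S,i)$ fails is at most $K^{m+1}\exp(-d'/(e(m+1)))<1$. ∎

**Lemma 11.** *There is an absolute constant $\beta$ with the following property. Let $T\ge4$ and $(H+1)^L\le\log T$. Give each position in $[T]$ two possible symbols, and let $z\in\{0,1\}^T$ choose between them. In a transformer with positional encodings and heads of either side, each map $z\mapsto x_t^{(L)}$ has average sensitivity at most $(\log T)^{\beta L}$.*

*Proof.* By induction, the representations that can occur at layer $\ell$, together with $\bot$, number at most $(2T+1)^{(H+1)^\ell}$. Their total number $Q$ over all layers thus satisfies $\log Q=O(\log^2T)$.

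Every representation names its own position. For each possible representation $x$, we build a gate $[x]$ that is true exactly when $x$ occurs. At layer 0, this is a literal. For $x=(x_0,y_1,\dots,y_H)$, it is the conjunction of

- $[x_0]$ and every $[y_h]$ with $y_h\ne\bot$;
- $\neg[y]$ for every previous-layer representation $y$ at an earlier position that some head $h$, with query $x_0$, prefers to $y_h$.

Here any positive score is preferred to $\bot$. Preference depends only on $x_0$, $y$ and $y_h$, because these determine both the scores and the positions.

Encode $x_t^{(L)}$ in $\lceil\log Q\rceil$ bits. Each bit is a disjunction of gates $[x]$, so it has a circuit of size $O(Q)$ and depth $O(L)$. Apply Boppana's theorem and sum over the bits. ∎

### D.2 Proof of Theorem 5

We may assume $W^{L+1}\le(\log T)/10$, since otherwise the claim holds. In particular, $L\le L\log W\le\log\log T$. Put
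$$m=2W^L,\qquad a=HRL+1,\qquad s=(\log T)^{\beta L},\qquad \rho=\lceil s(m+1)^{a+1}\rceil+1.$$
We will show that $T<\rho^m$. This proves the theorem, because then
$$\log T<m\log\rho=O\big(W^L(L\log\log T+WL^2\log W)\big)=O\big(W^{L+1}(\log\log T)^2\big).$$
Suppose, for a contradiction, that $T\ge\rho^m$.

**Blocks.** Split $[T]$ into consecutive blocks $I_1,\dots,I_m$. Let $|I_k|=\rho^{m-k}$ for $k\ge2$, so that $|I_1|\ge\rho^{m-1}$. Fewer than $|I_k|/(\rho-1)$ keys lie after $I_k$.

Since $m\le(\log T)/10$ and $d\ge\log^3T$, Lem. 10 applies for large $T$ with $K=2T$ and $d'=d-1$. Index its vectors as $g_{t,b}$ for $t\in[T]$ and $b\in\{0,1\}$. We identify $z\in\{0,1\}^T$ with the string whose symbol at $t\in I_k$ is $(g_{t,z_t},\,k\bmod2)$.

**Isolating one candidate per block.** Choose $z$ and $i_1\in I_1,\dots,i_m\in I_m$ independently and uniformly. For $P\subseteq[m]$, let $z^P$ be $z$ with the bits $i_k$ flipped for $k\in P$. Call $P$ **small** if $|P|\le a$.

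For a small $P$ and $k\in P$, call $(P,k)$ **bad** if some key after $I_k$ has different final representations on $z^P$ and $z^{P\setminus\{k\}}$. The string $z^{P\setminus\{k\}}$ is uniform and independent of $i_k$. By Lem. 11, a given key differs with probability at most $s/|I_k|$. So the pair is bad with probability at most
$$s/(\rho-1)\le(m+1)^{-(a+1)}.$$
There are at most $m(m+1)^a$ pairs. We can therefore fix $z,i_1,\dots,i_m$ so that none is bad. This gives:

> $(*)$ For small $P$, the representations in $I_k$ on $z^P$, at every layer, depend only on whether $k\in P$.

Indeed, removing the elements above $k$ from $P$ does not affect $I_k$, by future masking. The elements below $k$ can then be removed one at a time, since no pair is bad. Final representations contain those of all earlier layers. Each block thus has two **variants**, which we call off ($k\notin P$) and on ($k\in P$).

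By Lem. 10, there is a query $q$ of color 0 whose orthogonal keys in $z^P$ are exactly those at the positions $i_k$ with $k\in P$. For nonempty $P$,
$$z^Pq\in\mathrm{First}_d\iff\min P\text{ is odd}.\tag{3}$$

**Slowing the search.** For $\ell=0,\dots,L$, we construct an interval $J_\ell\subseteq[m]$ and a set $F_\ell\subseteq[m]$ to its right such that:

1. $|J_\ell|+1\ge(m+1)/W^\ell$ and $|F_\ell|\le\ell HR$;
2. the layer-$\ell$ representation of $q$ is the same on all strings $z^Pq$ with $P$ small and $F_\ell\subseteq P\subseteq F_\ell\cup J_\ell$.

Start with $J_0=[m]$ and $F_0=\emptyset$. Given $J_\ell$ and $F_\ell$, the representation of $q$ entering layer $\ell+1$ is fixed. By $(*)$, each variant of each block then has a well-defined best score for each head of that layer.

Scan $J_\ell$ from right to left. Keep a **record** for each head, initially 0. If some variant of the current block exceeds the record of some head, **reserve** the block with one such variant. Then raise every record that this variant exceeds to the score it attains. Each reservation increases the sum of the records, so at most $HR$ blocks are reserved.

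The reserved blocks cut $J_\ell$ into at most $W$ intervals, possibly empty. Let $J_{\ell+1}$ be a longest one, so that $|J_{\ell+1}|+1\ge(|J_\ell|+1)/W$. Obtain $F_{\ell+1}$ from $F_\ell$ by adding the blocks to the right of $J_{\ell+1}$ that were reserved as on. Condition 1 follows.

For condition 2, let $P$ be small with $F_{\ell+1}\subseteq P\subseteq F_{\ell+1}\cup J_{\ell+1}$. Condition 2 for layer $\ell$ applies to $P$, and every reserved block to the right of $J_{\ell+1}$ is in its reserved variant.

No block of $J_{\ell+1}$ exceeded a record in either variant. So, for every head, each key in these blocks either has score 0 or scores no more than some key further right. A ▶ head cannot select such a key. Each head therefore chooses among the other blocks, whose representations do not depend on the choice of $P$, by $(*)$. This proves condition 2.

Finally, $|J_L|+1\ge(m+1)/W^L>2$, so $J_L$ contains two consecutive numbers $k$ and $k+1$. The sets $F_L\cup\{k\}$ and $F_L\cup\{k+1\}$ are small and give $q$ the same final representation. By (3), exactly one of the two strings belongs to $\mathrm{First}_d$. This is the desired contradiction.

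For ◀ and $\mathrm{Last}_d$, the proof of $(*)$ is unchanged. Replace $\min$ by $\max$ in (3), and exchange left and right in the construction of $J_\ell$ and $F_\ell$. ∎

## E Proof of the Finite-Precision Upper Bound

We prove Thm. 6 for a ◀ head simulated by ▶ heads, and treat the other direction at the end. We use three operations.

- **Fetching.** One Boolean head reads any specified earlier position.
- **Identifying hits.** One ▶ head with the original scoring function reveals the maximal score. If it returns $\bot$, so does the simulation. Otherwise, call the keys attaining this score **hits**. The query can now tell from a key's input whether it is a hit.
- **Searching.** Given a partition of the keys into $B$ intervals, the query finds the first interval with a hit in $\lceil\log_WB\rceil$ layers.

For the search, split the remaining intervals as evenly as possible into $W=HR+1$ consecutive groups. Head $h$ gives the hits in groups $(h-1)R+1,\dots,hR$ the scores $R,\dots,1$, respectively, and gives all other keys 0. The first head that returns a key identifies the first group with a hit. If no head returns a key, it is the last group. Repeat within that group.

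**Part 1.** For $0\le k\le\lfloor\log T\rfloor$, let
$$U_k=\{t\in[T]:2^k\le T+1-t<2^{k+1}\}.$$
For $k\ge1$, the interval $U_{k-1}$ has $2^{k-1}$ positions and lies to the right of $U_k$. In two layers, the $i$-th position from the right of $U_{k-1}$ fetches the inputs of the $(2i-1)$-th and $2i$-th positions from the left of $U_k$, where these exist.

The query identifies the hits and searches for the leftmost interval $U_k$ containing one. If $k=0$, it fetches position $T$. Otherwise, it attends to the rightmost position of $U_{k-1}$ that stores a copy of a hit. The earliest hit stored there is the leftmost hit overall. The total is $2+1+\lceil\log_W(1+\lfloor\log T\rfloor)\rceil+1$ layers.

**Part 2.** Let $\lambda=\lfloor\log T\rfloor+1$. First, every position learns the inputs of the $2\lambda$ positions before it. Fetching multiplies the length of a known window by $H+1$ per layer, so this takes $\lceil\log_{H+1}(2\lambda+1)\rceil$ layers.

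Cut the positions into chunks of length $\lambda$, numbered from 0. For $0\le j<\lambda$, a **$j$-run** is an interval of chunks of the form $[\alpha2^j,(\alpha+1)2^j)$. One layer stores a reversed copy of each $j$-run in the next $j$-run. In that layer, the $(j+1)$-th position of the $i$-th chunk from the right fetches the contents of the $i$-th chunk from the left of the preceding run. It reads them from that chunk's last position.

Consider a query preceded by $n$ complete chunks, and put
$$b_j=\max\{0,\ 2^j(\lfloor n/2^j\rfloor-1)\}.$$
Then $b_\lambda=0$ and $b_0=\max\{0,n-1\}$. Each interval $[b_{j+1},b_j)$ is a union of at most two $j$-runs. If it is nonempty, then $b_j+2^j\le n$, so the reversed copies of these runs precede the query. Fewer than $2\lambda$ keys lie beyond these runs, and the query already knows their inputs.

The query identifies the hits, searches these at most $2\lambda+1$ intervals, and consults the reversed copy as in part 1. The total is at most $2\lceil\log_{H+1}(2\lambda+1)\rceil+3$ layers.

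**The other direction.** The three operations work with either tiebreaking rule, and reversing the order of the groups makes the search find the last interval with a hit. To simulate ▶ by ◀, find that interval. A ◀ head on its reversed copy then reaches the rightmost hit. ∎
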